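\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{theirthm}{Theorem}
\renewcommand{\thetheirthm}{\Alph{theirthm}}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathcal S}
\newcommand{\CC}{\mathcal C}
\newcommand{\FF}{\mathcal F}
\newcommand{\MM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
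\DeclareMathOperator{\tr}{tr}

\title[A second-order Crisanti--Sommers formula]{A second-order Crisanti--Sommers formula for multi-species spherical spin glasses without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The free energy of a spherical spin glass with several species converges to the minimum of the Crisanti--Sommers functional. This was proved first for convex covariance functions, and recently without convexity. These limit theorems leave open how far a finite system is from the formula.

Here we bound that distance for Gaussian mixed $p$-spin models at any positive temperature, with external fields and without convexity. Let $n$ be the average number of spins per species, and evaluate the formula at the actual species proportions. The mean free energy exceeds this value by at most $C/n$ and falls short of it by at most $Cn^{-4/7}$. The constant depends only on a per-species bound for the fields and for two derivatives of the covariance. Because $4/7>1/2$, we can also identify the next term. For a fixed model with $N$ spins and positive limiting proportions, $\sqrt N$ times the difference between the free energy and the formula converges in law to a centered Gaussian with an explicit, possibly zero, variance. The best general exponent lies between $4/7$ and $2/3$, and we do not determine it.
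\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and background}

The Crisanti--Sommers (C--S) formula \cite{CS} expresses the limiting free energy of a spherical spin glass as the minimum of an explicit functional. For one species it was proved by Talagrand \cite{Tal06} and W.-K.~Chen \cite{Chen13}. Bates and Sohn \cite{BS} extended it to several species when the covariance function is convex. That assumption excludes basic examples such as the bipartite model, and it has now been removed. H.-B.~Chen and Mourrat \cite{CM} identified the limit for non-convex spherical models, and Chen, Issa, and Mourrat \cite{CIM} showed that this limit is the C--S formula and that the minimizer is unique.

The first goal of this paper is to measure the error in the formula at finite size. For the Ising Sherrington--Kirkpatrick (SK) model, quantitative Parisi formulas were obtained by Aronow and Lopatto \cite{AL}. Their use of the Brascamp--Lieb inequality was carried over to non-convex models in \cite{BoM,BCHIM,CCM}. The best rate we know of in that literature is the $N^{-1/4}$ of Camilli, Contucci, and Mingione \cite[Thm.~2]{CCM}, for centered Ising species. For spherical species we prove an error of order $N^{-1}$ in one direction and $N^{-4/7}$ in the other, with constants that allow the number of species to grow.

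The second goal is to find the next term in the expansion. Fluctuations of the free energy are often of order $N^{-1/2}$, and so the C--S value can serve as the centering only if the bias is smaller than this. Central limit theorems centered at the mean are known for one species in an external field: see \cite{CDP} for Ising spins and \cite{ChenSen} for spherical ground states. For quadratic spherical models, random matrix theory gives much finer information \cite{BL16,BL20,BCLW}. We prove a central limit theorem, centered at the C--S value, for general multi-species mixtures. It requires no assumption on the type of symmetry breaking.

The main new step is a choice of interpolation. As in Guerra's scheme \cite{Guerra} and in Mourrat's enriched model \cite{Mourrat}, the interaction is gradually exchanged for a hierarchical field. At each time we choose the field to maximize a functional built from the Legendre transform of the entropy term in the C--S formula. The covariance function plays no role in this penalty, which is why its convexity is not needed. The first-order condition makes the mean overlap a Lipschitz function of the field variance in each species, and this yields overlap concentration with exponent $2/3$. In comparison, the estimates of \cite{BCHIM,CCM} give $(\kappa N)^{-1/3}$ for a field of slope at least $\kappa$, and imposing that slope by a perturbation costs an error of order $\kappa$.

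Several other ingredients are borrowed. Adaptive interpolation goes back to Barbier and Macris \cite{BaM}, and a different adaptive path is used in \cite{CCM}. The concentration argument follows the method of \cite{AL}: condition on a sampled configuration, apply the Brascamp--Lieb inequality, and remove the conditioning by symmetry. The Legendre structure of the C--S entropy is from \cite{CIM}. Our upper bound rests on a convexity theorem and a tangent-plane argument of \cite{BCHIM}. Finally, we reach the mean through fractional moments \cite{Tal07} and W.-K.~Chen's Gaussian convexity theorem \cite{Chen23}, two tools that are also combined in \cite{AL}.

The remaining material is arranged as follows.
\begin{itemize}
\item Sections \ref{setting} and \ref{formula} define the model and recall the C--S formula.
\item Section \ref{results} states the finite-size bounds (Theorem \ref{rate_thm}), the central limit theorem (Theorem \ref{clt_thm}), and the fractional moment estimate behind both (Theorem \ref{moment_thm}).
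\item Section \ref{variations} treats the variational problem, and Section \ref{concentration} proves overlap concentration. These are combined in Section \ref{moment_proof} to prove Theorem \ref{moment_thm}.
\item Section \ref{fields} adds external fields and proves the central limit theorem.
\end{itemize}

\subsection{The setting: multi-species spherical spin glasses}\label{setting}
Fix a finite set $\Sp$ of species and positive integers $(N^s)_{s\in\Sp}$. Put
\[
N=\sum_sN^s,\qquad \lambda^s=N^s/N,\qquad n=N/|\Sp|,
\]
and note that $\sum_s\lambda^s/N^s=1/n$. A configuration is $\sigma=(\sigma^s)_{s\in\Sp}$, where $\sigma^s\in\R^{N^s}$ and $|\sigma^s|^2=N^s$. We write $\mathrm d\sigma$ for the uniform probability measure on configurations. The overlap vector $R(\sigma,\tau)$ has coordinates $\sigma^s\cdot\tau^s/N^s$.

Let $\xi(x)=\sum_{\alpha\neq0}c_\alpha x^\alpha$ be a power series in $x\in[-1,1]^\Sp$ with all $c_\alpha\ge0$, and let $h\in\R^\Sp$. Our standing assumption is that, for some $L\in(0,\infty)$,
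\begin{equation}\tag{H1}\label{H1}
h_s^2+\frac1{\lambda^s}\Big(\partial_s\xi(\one)+\sum_{s'}\partial_s\partial_{s'}\xi(\one)\Big)\le L\qquad\text{for all }s\in\Sp.
\end{equation}
The letter $C$ denotes constants depending only on $L$. No convexity of $\xi$ is assumed. Let $H_N$ be the centered Gaussian process with covariance $N\xi(R(\sigma,\tau))$, and define
\[
Z_N=\int\exp\Big(H_N(\sigma)+\sum_sh_s\,\sigma^s\cdot\one\Big)\dd\sigma,\qquad F_N=\frac{\log Z_N}N,\qquad \varphi_N(m)=\frac{\log\E Z_N^m}{Nm}
\]
for $m\in(0,1)$, with $\varphi_N(0)=\E F_N$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{poincare}
\Var F_N\le\xi(\one)/N\le L/N.
\end{equation}
For limit theorems we also assume that, as $N\to\infty$,
\begin{equation}\tag{H2}\label{H2}
\Sp,\ \xi,\ h,\ L\text{ are fixed, and }\lambda^s\to\lambda^s_\infty>0\text{ for all }s\in\Sp.
\end{equation}

\begin{remark}\label{truncation}
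Suppose we delete terms of $\xi$ whose coefficients sum to $\delta$. By Jensen's inequality, $\varphi_N(m)$ changes by at most $\delta/2$ for every $m\in[0,1)$. The same is true of the functional \eqref{B_def} below. So in proving Theorem \ref{moment_thm}, or the convexity of $\varphi_N$, we may assume that $\xi$ is a polynomial.
\end{remark}

\subsection{The Crisanti--Sommers formula}\label{formula}
For a probability measure $\mu$ with compact support in $[0,1)$, let
\[
\Delta_\mu(y)=1-\int\max(x,y)\,\mu(\mathrm dx),\qquad I(\mu)=\int_0^1\Big(\frac1{\Delta_\mu(y)}-\frac1{1-y}\Big)\dd y .
\]
The last integrand is nonnegative, and it vanishes to the right of the support of $\mu$. Let $\MM$ be the set of probability measures with compact support in $[0,1)^\Sp$. For $\nu\in\MM$ with marginals $\nu^s$, the C--S functional is
\begin{equation}\label{B_def}
B(\nu)=\frac12\Big[\xi_h(\one)-\int\xi_h\dd\nu+\sum_s\lambda^sI(\nu^s)\Big],\qquad \xi_h(x)=\xi(x)+\sum_s\lambda^sh_s^2x^s .
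\end{equation}
Call $\nu$ \emph{monotone} if its support is totally ordered in the coordinatewise order. The monotone elements of $\MM$ are the pushforwards $\zeta\circ\Phi^{-1}$ of the admissible pairs used in \cite{BS}, and the substitution $y=\Phi^s(q)$ turns the functional $B(\zeta,\Phi)$ of that paper into \eqref{B_def}.

Let $P=\inf_\MM B$. This infimum is attained by exactly one monotone measure $\nu_*$; see \cite{CIM} or Lemma \ref{min_lemma}. We stress that $P$ is computed with the proportions $\lambda^s=N^s/N$. The value obtained from $\lambda_\infty$ is denoted by $P_\infty$.

\begin{theirthm}[\cite{BS} for convex $\xi$; \cite{CM,CIM} in general]\label{known}
Assume \eqref{H1}, \eqref{H2}, and that the series $\xi$ converges everywhere. Then $\E F_N\to P_\infty$.
\end{theirthm}

We will not use Theorem \ref{known}. It follows from Theorem \ref{rate_thm}.

\section{Main results}\label{results}

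\subsection{The finite-size correction}

\begin{thm}\label{rate_thm}
Assume \eqref{H1}.
\begin{enumerate}
\item[(a)] We have $-Cn^{-4/7}\le\E F_N-P\le Cn^{-1}$.
\item[(b)] If $h=0$ and $\nabla\xi(0)=0$, then $\E|F_N-P|\le Cn^{-4/7}$.
\item[(c)] If $h=0$ and $m_*=\nu_*(\{0\})>0$, then $\E F_N-P\ge-Cm_*^{-1/3}n^{-2/3}$.
\end{enumerate}
\end{thm}

Part (a) and \eqref{poincare} give $\E|F_N-P|\le Cn^{-1/2}$ for every model satisfying \eqref{H1}. This exponent is optimal, by Example \ref{bipartite}. For the bias, there remains a gap.

\begin{remark}
The exponent $4/7$ in (a) cannot be replaced by any number larger than $2/3$. Take one species, $h=0$, and $\xi(x)=\beta^2x^2$ with $\beta$ large. Then $N^{2/3}(F_N-P)$ converges in law to a positive multiple of a GOE Tracy--Widom variable \cite{BL16}, which has negative mean. The upper bound of Corollary \ref{expansion_cor} at $m=N^{-1/3}$, where now $v=0$, shows that $\E\exp(N^{2/3}(F_N-P))$ is bounded. Hence $\limsup N^{2/3}(\E F_N-P)<0$. We do not prove the exponent $2/3$ in general.
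\end{remark}

\subsection{The second-order term}
Let $x_*$ be the smallest point of the support of $\nu_*$, and let $\Delta^s=\Delta_{\nu_*^s}$. Define
\begin{equation}\label{v_def}
v=\xi_h(x_*)-\frac12x_*\cdot\nabla\xi_h(x_*),\qquad \varsigma^2=v-\frac12\sum_s\lambda^sh_s^4\Delta^s(0)^2 .
\end{equation}
A subscript $\infty$ again means that $\lambda_\infty$ is used in place of $\lambda$.

\begin{thm}\label{clt_thm}
Assume \eqref{H1} and \eqref{H2}. Then $\varsigma_\infty^2\ge0$, and
\[
\sqrt N\,(F_N-P)\to\mathcal N(0,\varsigma^2_\infty)\quad\text{in distribution}.
\]
\end{thm}

\begin{eg}\label{bipartite}
Take two species of equal size, $\xi(x)=\beta^2x^{(1)}x^{(2)}$ with $\beta>0$, and a common field $h\ne0$. Let $q\in(0,1)$ solve $q/(1-q)^2=2\beta^2q+h^2$. For $\nu=\delta_{(q,q)}$, the function $\gamma_\nu$ of \eqref{gamma_def} is at most the average over the two coordinates of
\[
x\mapsto\beta^2x^2+h^2x-\int_0^x\frac{x-y}{(1-\max(y,q))^2}\dd y,
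\]
with equality on the diagonal. This function is concave and is stationary at $q$. By Lemma \ref{min_lemma} we have $\nu_*=\delta_{(q,q)}$, and so $\varsigma^2=\beta^2h^2q(1-q)^2>0$.
\end{eg}

\subsection{Fractional moments}
Both theorems come from an estimate for $\varphi_N(m)$ with explicit dependence on $m$. Define
\[
P(m)=\inf\{B(\nu):\nu\in\MM,\ \nu(\{0\})\ge m\}.
\]

\begin{thm}\label{moment_thm}
Assume \eqref{H1} and $h=0$. For every $m\in(0,1)$,
\[
-Cm^{-1/3}n^{-2/3}\le\varphi_N(m)-P(m)\le Cn^{-1}.
\]
\end{thm}

Here $\xi$ may have linear terms, so Gaussian external fields are included. The next statement is deterministic and holds for any positive probability vector $\lambda$.

\begin{prop}\label{expansion_prop}
Assume \eqref{H1}. Then $v\ge0$, and $0\le P(m)-P-mv/2\le Cm^2$ for all $m\in[0,1]$.
\end{prop}

To reach very small $m$, we use the following result.

\begin{theirthm}[{W.-K.~Chen \cite[Thm.~1]{Chen23}}]\label{chen}
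Let $f$ be a convex Lipschitz function of a standard Gaussian vector $g$. Then $m\mapsto m^{-1}\log\E e^{mf(g)}$, extended by $\E f(g)$ at $m=0$, is convex on $\R$.
\end{theirthm}

\begin{cor}\label{expansion_cor}
Assume \eqref{H1} and $h=0$. For $m\in[0,1/4]$,
\[
-C(m^2+n^{-4/7})\le\varphi_N(m)-P-mv/2\le C(m^2+n^{-1}).
\]
\end{cor}

\begin{proof}
The upper bound follows from Theorem \ref{moment_thm} and Proposition \ref{expansion_prop}, using continuity at $m=0$. By Theorem \ref{chen}, $\varphi_N$ is convex. So for $\mu\in(0,1/4]$, the same two results give
\[
\varphi_N(m)\ge2\varphi_N(m+\mu)-\varphi_N(m+2\mu)\ge P+\frac{mv}2-C\big(m^2+\mu^2+\mu^{-1/3}n^{-2/3}\big).
\]
Take $\mu=n^{-2/7}/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate_thm} when $h=0$]
Part (a) is the case $m=0$ of Corollary \ref{expansion_cor}.

In (b) we have $x\cdot\nabla\xi(x)\ge2\xi(x)$ on $[0,1]^\Sp$, and so $v=0$. With $m=N^{-1/3}/4$, Jensen's inequality gives
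\[
\E(F_N-P)_+\le\frac1{Nm}\log\big(1+e^{Nm(\varphi_N(m)-P)}\big)\le Cn^{-2/3}.
\]
Now use (a) and the identity $|x|=2x_+-x$.

In (c) we have $P(m)=P$ for $m\le m_*$. Apply Theorem \ref{moment_thm} to the right-hand side of $\varphi_N(0)\ge2\varphi_N(m_*/4)-\varphi_N(m_*/2)$.
\end{proof}

\section{Variations of the Crisanti--Sommers functional}\label{variations}

\subsection{Moving mass to the origin}
Let $\bar q=L/(1+L)$. For $\nu\in\MM$ and $x\in[0,1)^\Sp$, define
\begin{equation}\label{gamma_def}
\gamma_\nu(x)=\xi_h(x)-\sum_s\lambda^s\int_0^{x^s}\frac{x^s-y}{\Delta_{\nu^s}(y)^2}\dd y .
\end{equation}

\begin{lemma}\label{min_lemma}
For each $\nu\in\MM$ there is a monotone $\nu'$, supported in $[0,\bar q]^\Sp$, with $B(\nu')\le B(\nu)$ and $\nu'(\{0\})\ge\nu(\{0\})$. The functional $B$ has exactly one monotone minimizer. A measure $\nu$ minimizes $B$ if and only if every point of its support maximizes $\gamma_\nu$.
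\end{lemma}

\begin{proof}
First replace each coordinate $x^s$ by $\min(x^s,\bar q)$, and let $\theta_s=\int(x-\bar q)_+\,\nu^s(\mathrm dx)$. Then $\Delta_{\nu^s}$ increases by $\theta_s$ on $[0,\bar q]$ and does not decrease elsewhere. Hence $I(\nu^s)$ decreases by at least $\theta_s\int_0^{\bar q}(1-y)^{-2}\dd y=L\theta_s$. Meanwhile $\int\xi_h\dd\nu$ decreases by at most $L\sum_s\lambda^s\theta_s$. So $B$ does not increase.

Next couple the marginals through their quantile functions. This coupling maximizes the probability of every event $\bigcap_s\{x^s>y^s\}$, and therefore the integral of every monomial. It also maximizes the mass at $0$. This proves the first assertion.

A minimizer exists because $B$ is weakly continuous on the measures supported in $[0,\bar q]^\Sp$. The map $\mu\mapsto\Delta_\mu$ is affine and injective, so $I$ is strictly convex and $B$ is convex. All minimizers thus have the same marginals, and these determine a monotone measure.

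Finally, differentiating under the integral gives
\begin{equation}\label{first_variation}
\frac{\mathrm d}{\mathrm d\eps}B\big(\nu+\eps(\nu'-\nu)\big)\Big|_{\eps=0^+}=-\frac12\int\gamma_\nu\dd(\nu'-\nu)\qquad\text{for }\nu,\nu'\in\MM.
\end{equation}
By convexity, $\nu$ is a minimizer exactly when this is nonnegative for all $\nu'$. Since $\gamma_\nu$ is continuous, that is the stated criterion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{expansion_prop}]
Write $\gamma=\gamma_{\nu_*}$. Since $\Delta^s$ is constant on $[0,x_*^s]$,
\[
\gamma(\theta x_*)=\xi_h(\theta x_*)-\frac{\theta^2}2\sum_s\lambda^s\frac{(x_*^s)^2}{\Delta^s(0)^2}\qquad\text{for }\theta\in[0,1].
\]
The left-hand side is $C^1$ in a neighborhood of $\theta=1$ and is maximal there. Its derivative vanishes, so the last sum equals $x_*\cdot\nabla\xi_h(x_*)$. Therefore $v=\gamma(x_*)=\max\gamma\ge\gamma(0)=0$.

If $\nu(\{0\})\ge m$, then convexity and \eqref{first_variation} give $B(\nu)\ge P+\frac12\int(v-\gamma)\dd\nu\ge P+mv/2$. In the other direction, $m\mapsto B((1-m)\nu_*+m\delta_0)$ has derivative $v/2$ at $0$, and its second derivative is at most $(1-\bar q)^{-3}$.
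\end{proof}

\subsection{The Legendre transform of the entropy}\label{legendre}
From here to the end of Section \ref{moment_proof}, fix $m\in(0,1)$ and an integer $k\ge1$. Set
\[
w=\frac{1-m}k,\qquad m_\ell=m+\ell w,\qquad \CC=\{x\in\R^k:0\le x_1\le\dots\le x_k\},
\]
with the convention $x_0=0$. Gradients are taken with respect to $\ip xy=w\sum_\ell x_\ell y_\ell$. The next lemma turns first-order inequalities on $\CC$ into equalities, even on the boundary.

\begin{lemma}\label{cone_lemma}
Let $x,y,z\in\CC$, and suppose $z_\ell=z_{\ell-1}$ whenever $x_\ell=x_{\ell-1}$. If $\ip{y-z}{x'-x}\le0$ for all $x'\in\CC$ near $x$, then $y=z$.
\end{lemma}

\begin{proof}
The point $x'=x+\eps(y-z)$ belongs to $\CC$ for small $\eps>0$.
\end{proof}

For $p\in\CC$ with $p_k<1$, let $\mu_p=m\delta_0+w\sum_\ell\delta_{p_\ell}$. Write $I(p)=I(\mu_p)$ and $b_\ell=1/\Delta_{\mu_p}(p_\ell)\ge1$ for $0\le\ell\le k$. Then $1/b_k=1-p_k$, and $\Delta_{\mu_p}$ has slope $-m_{\ell-1}$ on $[p_{\ell-1},p_\ell]$. Consequently,
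\begin{equation}\label{I_discrete}
I(p)=-\log b_k+\sum_{\ell=1}^k\frac1{m_{\ell-1}}\log\frac{b_\ell}{b_{\ell-1}},\qquad (\nabla I(p))_\ell=\int_0^{p_\ell}\frac{\mathrm dy}{\Delta_{\mu_p}(y)^2}.
\end{equation}
Define
\[
\psi(q)=\sup\{\ip pq-I(p):p\in\CC,\ p_k<1\}.
\]
This function is convex, nonnegative, and nondecreasing in each coordinate, and $\psi(0)=0$.

\begin{lemma}\label{psi_lemma}
For $q\in\CC$, the supremum has a unique maximizer $p$, and $\nabla\psi(q)=p$. With $a_\ell=q_\ell-q_{\ell-1}$, we have
\begin{equation}\label{pq}
p_\ell-p_{\ell-1}=\frac{a_\ell}{b_{\ell-1}b_\ell}\le a_\ell,\qquad b_\ell-b_{\ell-1}=m_{\ell-1}a_\ell,\qquad q_k-\ip pq=b_k-1 .
\end{equation}
\end{lemma}

\begin{proof}
For $y\le p_k$ we have $\Delta_{\mu_p}(y)\le1-p_k+m_{k-1}(p_k-y)$. Hence $I(p)\to\infty$ as $p_k\to1$, uniformly in the other coordinates, and a maximizer $p$ exists. Lemma \ref{cone_lemma} with $(x,y,z)=(p,q,\nabla I(p))$ gives $q=\nabla I(p)$. Integrating in \eqref{I_discrete} yields the first two relations in \eqref{pq}.

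These relations determine $p$ from $b_k$, and they give $1=1/b_k+\sum_\ell a_\ell/(b_{\ell-1}b_\ell)$. The right-hand side is strictly decreasing in $b_k$ as long as $b_0>0$. So $p$ is unique, and Danskin's theorem gives $\nabla\psi(q)=p$. Lastly, $1-w\sum_{j\ge\ell}p_j=1/b_{\ell-1}+m_{\ell-1}p_{\ell-1}$, and therefore
\[
q_k-\ip pq=\sum_\ell a_\ell\Big(\frac1{b_{\ell-1}}+m_{\ell-1}p_{\ell-1}\Big)=\sum_\ell(p_\ell b_\ell-p_{\ell-1}b_{\ell-1})=p_kb_k=b_k-1.\qedhere
\]
\end{proof}

On $\CC^\Sp$ we use the inner product $\ip xy=\sum_s\lambda^s\ip{x^s}{y^s}$, with norm $\|\cdot\|$. We also write
\[
I(p)=\sum_s\lambda^sI(p^s),\qquad\psi(q)=\sum_s\lambda^s\psi(q^s),\qquad\Xi(p)=w\sum_\ell\xi(p_\ell).
\]
Let $J_k$ be the supremum of $\Xi(p)-I(p)$ over $p\in\CC^\Sp$ with all $p_k^s<1$. When $h=0$, we have $\Xi(p)-I(p)=\xi(\one)-2B(m\delta_0+w\sum_\ell\delta_{p_\ell})$. Lemma \ref{min_lemma} and weak continuity then give
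\begin{equation}\label{Jk}
\lim_{k\to\infty}J_k=\xi(\one)-2P(m).
\end{equation}

\section{Proof of overlap concentration}\label{concentration}

In this section and the next, $h=0$ and $\xi$ is a polynomial (see Remark \ref{truncation}).

\subsection{The interpolating system}
Write $H_N(\sigma)=g\cdot\Theta(\sigma)$, where $g$ is a standard Gaussian vector and $\Theta(\sigma)$ lists the tensors $\sqrt{Nc_\alpha}\bigotimes_s(\sigma^s/\sqrt{N^s})^{\otimes\alpha_s}$. Let $z_1,\dots,z_k$ be further independent standard Gaussian vectors in $\R^N$. Given $t\in[0,1]$ and $q\in\CC^\Sp$, put
\[
a_\ell^s=q^s_\ell-q^s_{\ell-1},\qquad y^s_\ell=\sum_{j\le\ell}\sqrt{a_j^s}\,z_j^s,\qquad\mathcal H(\sigma)=\sqrt t\,H_N(\sigma)+y_k\cdot\sigma .
\]
Define recursively
\begin{equation}\label{recursion}
X_k=\log\int e^{\mathcal H(\sigma)}\dd\sigma,\qquad X_{\ell-1}=\frac1{m_{\ell-1}}\log\E^{(\ell)}e^{m_{\ell-1}X_\ell}.
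\end{equation}
Here $\E^{(\ell)}$ integrates $z_\ell$ if $\ell\ge2$, and $(g,z_1)$ if $\ell=1$. For $\ell\ge1$, $X_\ell$ is a smooth function of $(g,y_\ell)$ with bounded derivatives, and it is convex by H\"older's inequality. Set
\[
U(t,q)=t\xi(\one)+\sum_s\lambda^sq_k^s-\frac{2X_0}N,\qquad\text{so that}\qquad U(1,0)=\xi(\one)-2\varphi_N(m).
\]

Let $\bP$ be the law of $(g,z_1,\dots,z_k,\sigma)$ whose density with respect to the product of the Gaussian law and $\mathrm d\sigma$ is
\begin{equation}\label{density}
e^{\mathcal H(\sigma)-X_k}\prod_{\ell=1}^ke^{m_{\ell-1}(X_\ell-X_{\ell-1})}=\exp\Big(\mathcal H(\sigma)-w\sum_{\ell=1}^kX_\ell-mX_0\Big).
\end{equation}
Let $\FF_\ell$ be generated by $g,z_1,\dots,z_\ell$, with $\FF_0$ trivial. We write $\bE_\ell$, $\Var_\ell$, and $\Cov_\ell$ for conditional quantities under $\bP$ given $\FF_\ell$. The group $\prod_sO(N^s)$ acts on $g$, $z$, and $\sigma$ simultaneously. It preserves $\bP$ and is transitive on configurations.

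Suppose the recursion \eqref{recursion} is started from another terminal value $X_k'$. Jensen's inequality at each step gives
\begin{equation}\label{jensen}
X_0'\ge X_0+\bE[X_k'-X_k].
\end{equation}
The same holds with $X$ and $X'$ exchanged, if $\bE$ is replaced by the tilted expectation built from $X'$.

Let $R_\ell$ be the overlap vector of two conditionally independent samples of $\sigma$ given $\FF_\ell$. Its mean $r_\ell=r_\ell(t,q)$ has coordinates $r_\ell^s=\bE|\bE_\ell\sigma^s|^2/N^s$. Thus $r\in\CC^\Sp$, and $r_\ell^s\le1$.

The gradient of $X_\ell$ in $(g,y_\ell)$ is $(\sqrt t\,\bE_\ell\Theta(\sigma),\bE_\ell\sigma)$. The derivative of $X_0$ in any parameter is the $\bE$-mean of the derivative of $\mathcal H(\sigma)$. Gaussian integration by parts against \eqref{density} therefore gives
\[
\frac{\partial X_0}{\partial t}=\frac N2\Big(\xi(\one)-w\sum_\ell\bE\xi(R_\ell)\Big),\qquad\frac{\partial X_0}{\partial a_j^s}=\frac{N^s}2\Big(1-w\sum_{\ell\ge j}r_\ell^s\Big).
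\]
These expressions extend continuously to $t=0$ and $a_j^s=0$. Hence $U$ is $C^1$ on $[0,1]\times\CC^\Sp$, with
\begin{equation}\label{derivatives}
\partial_tU=w\sum_\ell\bE\xi(R_\ell),\qquad\nabla U=r .
\end{equation}

\subsection{The variance of the overlap}

\begin{prop}\label{conc_prop}
Fix a species $s$ and $K>0$. Suppose that $a_\ell^s>0$ and $r_\ell^s-r_{\ell-1}^s\le Ka_\ell^s$ for $2\le\ell\le k$. Then, with a universal constant $C$,
\[
w\sum_{\ell=1}^k\Var R_\ell^s\le Cm^{-1/3}\Big(\frac K{N^s}\Big)^{2/3}+\frac{CwN^s}K .
\]
\end{prop}

\begin{proof}
Put $d=N^s$ and $\eps=K/d$. Since $\Var R_\ell^s\le1$, we may assume $\eps\le1$. We drop the index $s$ from $a_\ell$, $r_\ell$, and $R_\ell$, and write
\[
M_\ell=\bE_\ell\sigma^s,\qquad V_\ell=\Cov_\ell(\sigma^s),\qquad\Gamma_\ell=\nabla^2_{y_\ell^s}X_\ell,\qquad\delta_\ell=r_{\ell+1}-r_\ell,
\]
with $r_{k+1}=1$. Then $\delta_\ell\ge0$ and $\sum_{\ell=1}^k\delta_\ell\le1$. For matrices, $|\cdot|$ is the Hilbert--Schmidt norm. Differentiating \eqref{recursion} twice gives
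\begin{equation}\label{hessian}
\Gamma_k=V_k,\qquad\Gamma_\ell=\bE_\ell\Gamma_{\ell+1}+m_\ell\Cov_\ell(M_{\ell+1}),\qquad\text{and hence}\qquad\Gamma_\ell\succeq m_\ell V_\ell\succeq0 .
\end{equation}
The first step is a discrete form of a covariance estimate from stochastic localization; compare \cite{Eldan}.

\begin{claim}\label{claim1}
For $1\le\ell\le k$, we have $\bE|\Gamma_\ell|^2\le2d^2(\eps+\delta_\ell)$.
\end{claim}

\begin{proof}
Let $W_j=z_j^s-m_{j-1}\sqrt{a_j}\,M_j$. Integration by parts in $z_j^s$, conditionally on $\FF_{j-1}$, gives
\begin{equation}\label{score}
\begin{gathered}
\bE_{j-1}W_j=0,\qquad\bE_{j-1}[W_jM_j^{\mathsf T}]=\sqrt{a_j}\,\bE_{j-1}\Gamma_j,\\
\bE_{j-1}[W_jW_j^{\mathsf T}]=\mathrm{Id}-m_{j-1}a_j\bE_{j-1}\Gamma_j\preceq\mathrm{Id}.
\end{gathered}
\end{equation}
These identities hold for all $(t,q)$ and all $j$. For $\ell<k$, let $\bar\Gamma=\bE_\ell\Gamma_{\ell+1}$. Then
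\[
0\le\bE\big|M_{\ell+1}-M_\ell-\sqrt{a_{\ell+1}}\,\bar\Gamma W_{\ell+1}\big|^2\le d\,\delta_\ell-a_{\ell+1}\bE|\bar\Gamma|^2 ,
\]
so the hypothesis gives $\bE|\bar\Gamma|^2\le Kd=d^2\eps$. The trace of $\Cov_\ell(M_{\ell+1})$ is at most $d$ and has mean $d\,\delta_\ell$. Therefore $\bE|\Cov_\ell(M_{\ell+1})|^2\le d^2\delta_\ell$, and in the same way $\bE|V_k|^2\le d^2\delta_k$. Now use \eqref{hessian}.
\end{proof}

Let $D_i=|\sigma^s-M_i|^2/d$, which has mean $1-r_i$. For a set $T$ of levels, let $D_T$ be the average of $D_i$ over $i\in T$.

\begin{claim}\label{claim2}
We have $\displaystyle\Var D_T\le\frac8{w|T|^2}\sum_{i\in T}\frac{\eps+\delta_i}{m_i}$.
\end{claim}

\begin{proof}
By \eqref{density}, the conditional law of $\omega=(g,z_1,\dots,z_k)$ given $\sigma$ has a density $e^{-\mathcal V}$ with $\nabla^2\mathcal V=\mathrm{Id}+w\sum_i\nabla_\omega^2X_i$. The Brascamp--Lieb inequality \cite{BrL} states that
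\[
\Var(D_T\mid\sigma)\le\bE\big[\nabla_\omega D_T\cdot(\nabla^2\mathcal V)^{-1}\nabla_\omega D_T\,\big|\,\sigma\big].
\]
Recall that $M_i=\nabla_{y_i^s}X_i$ and that $(g,y_i)$ is linear in $\omega$. Apply the Cauchy--Schwarz inequality to the Hessian of $X_i$ in $(g,y_i)$. For any direction $u$, this gives
\[
|u\cdot\nabla_\omega D_i|\le\frac2d\big[(\sigma^s-M_i)\cdot\Gamma_i(\sigma^s-M_i)\big]^{1/2}\big[u\cdot\nabla^2_\omega X_i\,u\big]^{1/2}.
\]
Sum over $i\in T$, apply Cauchy--Schwarz again, and take $u=(\nabla^2\mathcal V)^{-1}\nabla_\omega D_T$. We obtain
\[
\nabla_\omega D_T\cdot(\nabla^2\mathcal V)^{-1}\nabla_\omega D_T\le\frac4{wd^2|T|^2}\sum_{i\in T}(\sigma^s-M_i)\cdot\Gamma_i(\sigma^s-M_i).
\]
The $i$th summand has mean $\bE\tr(\Gamma_iV_i)\le\bE|\Gamma_i|^2/m_i$, by \eqref{hessian}, and Claim \ref{claim1} applies. Finally, $D_T$ is invariant under $\prod_sO(N^s)$. So $\bE[D_T\mid\sigma]$ is constant, and $\Var D_T=\bE\Var(D_T\mid\sigma)$.
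\end{proof}

\begin{claim}\label{claim3}
Let $D_-$ be an average of $D_i$ over some levels $i\le\ell$, and $D_+$ an average over some levels $i\ge\ell$. Put $\kappa=\Var D_-+\Var D_++(\bE D_--\bE D_+)^2$. Then
\[
\Var R_\ell\le6\kappa+3\,\bE|V_\ell|^2/d^2 .
\]
\end{claim}

\begin{proof}
Let $\rho=|M_\ell|^2/d$. For $i\ge\ell$ we have $\bE_\ell D_i\le1-\rho$. For $i\le\ell$ we have $\bE_\ell D_i=1-\rho+|M_\ell-M_i|^2/d$. Let $\bar M$ be the average of $M_i$ over the levels used in $D_-$. Then
\[
\bE_\ell D_+\le1-\rho\le1-\rho+|M_\ell-\bar M|^2/d\le\bE_\ell D_- .
\]
The mean square distances of the two outer terms from the constant $\bE D_+$ sum to at most $\kappa$. Hence $\Var\rho\le\kappa$ and $\bE|M_\ell-\bar M|^4\le2d^2\kappa$. Also $\Var_\ell D_-=4\bar M\cdot V_\ell\bar M/d^2$, and so $\bE[\bar M\cdot V_\ell\bar M]\le d^2\kappa/4$. To finish, combine these bounds with
\begin{align*}
\Var R_\ell&=\Var\rho+d^{-2}\,\bE\big[2M_\ell\cdot V_\ell M_\ell+|V_\ell|^2\big],\\
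M_\ell\cdot V_\ell M_\ell&\le2\bar M\cdot V_\ell\bar M+|M_\ell-\bar M|^4+|V_\ell|^2.\qedhere
\end{align*}
\end{proof}

We now choose the width of the averages separately at each level. With $\delta_i=0$ for $i\notin\{1,\dots,k\}$, define
\[
A_\ell=\max\Big\{\frac1{w\min(\ell,k+1-\ell)},\ \sup_{j\ge1}\frac1{jw}\sum_{|i-\ell|<j}\delta_i\Big\}.
\]
The Hardy--Littlewood maximal inequality gives
\begin{equation}\label{weak}
w\,\#\{\ell:A_\ell\ge x\}\le C/x\qquad\text{for all }x>0.
\end{equation}
So the levels with $wA_\ell>\eps$ contribute at most $Cw/\eps$ to the sum in the proposition. For the other levels, we show that
\begin{equation}\label{pointwise}
\Var R_\ell\le C(\eps A_\ell/m_\ell)^{2/3}.
\end{equation}

This is trivial unless $\eps A_\ell/m_\ell\le1/64$. In that case, let $\eta_0=(\eps A_\ell/m_\ell)^{1/3}/A_\ell$, $j=\lceil\eta_0/w\rceil$, and $\eta=jw$. Since $\eta_0^3\ge\eps/A_\ell^2\ge w^2/\eps\ge w^3$, we have
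\[
\eta_0\le\eta\le2\eta_0\le\frac1{2A_\ell}\le\frac w2\min(\ell,k+1-\ell).
\]
Hence the sets $\{\ell-j+1,\dots,\ell\}$ and $\{\ell,\dots,\ell+j-1\}$ lie in $\{1,\dots,k\}$, and $m_i\ge m_\ell/2$ on both. Use them to define $D_-$ and $D_+$. By Claims \ref{claim1} and \ref{claim2}, \eqref{hessian}, and the inequalities $\delta_\ell\le wA_\ell\le\eps$,
\[
0\le\bE D_--\bE D_+\le\eta A_\ell,\qquad\Var D_\pm\le\frac{32\eps}{\eta m_\ell},\qquad\frac{\bE|V_\ell|^2}{d^2}\le\frac{4\eps}{m_\ell^2}\le\frac{4\eps}{\eta m_\ell}.
\]
Claim \ref{claim3} now gives \eqref{pointwise}.

By \eqref{weak}, the $i$th largest of the numbers $A_\ell$ is at most $C/(iw)$. The rearrangement inequality then yields
\[
w\sum_\ell\Big(\frac{A_\ell}{m_\ell}\Big)^{2/3}\le C\int_0^\infty\frac{\mathrm dx}{x^{2/3}(m+x)^{2/3}}\le Cm^{-1/3}.
\]
Summing \eqref{pointwise} completes the proof.
\end{proof}

\section{Proof of the fractional moment bounds}\label{moment_proof}

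We need three more lemmas. The lower bound on $\varphi_N$ uses only the first.

\begin{lemma}\label{free_lemma}
If $q\in\CC^\Sp$ and $q_k^s\le L+1$ for all $s$, then $|U(0,q)-\psi(q)|\le C/n$.
\end{lemma}

\begin{lemma}\label{convex_lemma}
The function $U$ is convex on $[0,1]\times\CC^\Sp$.
\end{lemma}

\begin{lemma}\label{sign_lemma}
For all $q\in\CC^\Sp$, we have $\partial_tU(0,q)\ge\Xi(r(0,q))$.
\end{lemma}

We first deduce the theorem from them.

\begin{proof}[Proof of Theorem \ref{moment_thm}, lower bound]
Define
\[
\Psi(q)=\psi(q)+\tfrac12\|(q-L)_+\|^2,
\]
where the positive part is taken in each coordinate. By Lemma \ref{psi_lemma}, the gradient $\nabla\Psi(q)=\nabla\psi(q)+(q-L)_+$ belongs to $\CC^\Sp$. Each of its increments is at most twice the corresponding increment of $q$.

Fix $\eps>0$, let $e_\ell^s=\eps\ell/k$, and set
\[
\mathcal G(t,q)=U\big(t,(1-t)q+e\big)-(1-t)\Psi(q),\qquad G(t)=\sup_{q\in\CC^\Sp}\mathcal G(t,q).
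\]
By \eqref{derivatives}, $\mathcal G(t,q)-\mathcal G(t,0)\le(1-t)(\ip\one q-\Psi(q))$. So the supremum may be restricted to a compact set that does not depend on $t$. It follows that $G$ is Lipschitz on $[0,1]$, and that for almost every $t$ we have $G'(t)=\partial_t\mathcal G(t,q)$ at any maximizer $q$.

At one endpoint, $G(1)=U(1,e)\ge U(1,0)$. For the other, let $q'=\min(q,L+1)$. By \eqref{derivatives}, Lemma \ref{free_lemma}, and the inequality $(x-1)_+\le x_+^2/2$,
\[
U(0,q+e)\le U(0,q')+\ip\one{q-q'}+\eps\le\Psi(q)+C/n+\eps .
\]
Thus $G(0)\le C/n+\eps$.

Now fix $t<1$ and a maximizer $q$. Write $r=r(t,(1-t)q+e)$, $p=\nabla\psi(q)$, and $x=(q-L)_+$. The first-order condition and Lemma \ref{cone_lemma}, applied to each species, give
\begin{equation}\label{self_consistent}
r=\nabla\Psi(q)=p+x .
\end{equation}
The field path $(1-t)q+e$ has positive increments. By \eqref{self_consistent}, it satisfies the hypothesis of Proposition \ref{conc_prop} in every species, with $K=2/(1-t)$.

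On $[-1,1]^\Sp$ we have $|\partial_s\partial_{s'}\xi|\le\partial_s\partial_{s'}\xi(\one)$. Expand $\xi(R_\ell)$ around the mean $r_\ell$, and use \eqref{H1} and then Proposition \ref{conc_prop}. This gives
\[
\partial_tU-\Xi(r)\le\frac L2\sum_s\lambda^sw\sum_\ell\Var R_\ell^s\le Cm^{-1/3}\big((1-t)n\big)^{-2/3}+CwN,
\]
where we also used $\sum_s\lambda^s(N^s)^{-2/3}\le n^{-2/3}$. Next, observe that
\[
\Xi(r)\le\Xi(p)+L\ip\one x,\qquad\psi(q)-\ip pq=-I(p),\qquad\tfrac12\|x\|^2-\ip xq\le-L\ip\one x .
\]
Adding these shows that $\Xi(r)-\ip rq+\Psi(q)\le\Xi(p)-I(p)\le J_k$. Therefore
\[
\partial_t\mathcal G(t,q)=\partial_tU-\ip rq+\Psi(q)\le J_k+Cm^{-1/3}\big((1-t)n\big)^{-2/3}+CwN .
\]
The singularity at $t=1$ is integrable, and so
\[
\xi(\one)-2\varphi_N(m)=U(1,0)\le J_k+Cm^{-1/3}n^{-2/3}+CwN+\eps .
\]
Send $\eps\to0$ and $k\to\infty$ with $N$ fixed, and use \eqref{Jk}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moment_thm}, upper bound]
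We use the tangent-plane argument of \cite{BCHIM}, with a secant of $\xi$ as in \cite{CCM}. Fix $p\in\CC^\Sp$ with all $p_k^s<1$. Let $q$ minimize $U(0,q)-\ip pq$ over the compact convex set $\mathcal K=\{q\in\CC^\Sp:q_k^s\le L\text{ for all }s\}$, and write $r=r(0,q)$. Define
\[
c_\ell^s=\frac1{\lambda^s}\int_0^1\partial_s\xi\big((1-\theta)p_\ell+\theta r_\ell\big)\dd\theta .
\]
Since $\partial_s\xi$ is nondecreasing in each coordinate, \eqref{H1} shows that $c\in\mathcal K$. Minimality of $q$ gives $\ip{r-p}{c-q}\ge0$, which says that $\Xi(r)-\Xi(p)\ge\ip{r-p}q$. The three lemmas now yield
\begin{align*}
U(1,0)&\ge U(0,q)+\partial_tU(0,q)-\ip rq\\
&\ge\psi(q)-\ip pq+\Xi(p)-C/n\ \ge\ \Xi(p)-I(p)-C/n .
\end{align*}
Take the supremum over $p$, send $k\to\infty$, and use \eqref{Jk}.
\end{proof}

It remains to prove the lemmas.

\begin{proof}[Proof of Lemma \ref{free_lemma}]
At $t=0$ the recursion splits into a sum over species. So it suffices to treat one sphere, in dimension $d$, and to show that $|X_0-\frac d2(q_k-\psi(q))|\le C$. Let $p$ and $b_\ell$ be as in Lemma \ref{psi_lemma}. Write $b=b_k$, and note that $1\le b\le L+2$ by \eqref{pq}. Let $x=|y_k|/\sqrt d$.

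Consider the recursion started from
\[
X_k'=\frac d2\Big(\frac{x^2}b+b-1-\log b\Big).
\]
Since $b_{\ell-1}=b_\ell-m_{\ell-1}a_\ell>0$, the $\ell$th step turns $|y_\ell|^2/(2b_\ell)$ into
\[
\frac{|y_{\ell-1}|^2}{2b_{\ell-1}}+\frac d{2m_{\ell-1}}\log\frac{b_\ell}{b_{\ell-1}}.
\]
By \eqref{I_discrete} and \eqref{pq}, it follows that
\[
X_0'=\frac d2\big(b-1+I(p)\big)=\frac d2\big(q_k-\psi(q)\big).
\]
Under the tilted law $\bP'$ of this recursion, $y_\ell/b_\ell$ has independent centered Gaussian increments, with variance $a_\ell/(b_{\ell-1}b_\ell)=p_\ell-p_{\ell-1}$ in each coordinate. So under $\bP'$, $y_k$ is centered Gaussian with covariance $b^2p_k\,\mathrm{Id}=(b^2-b)\,\mathrm{Id}$.

Next we compare the terminal values. Write $X_k=d\,f(x)$, where $f(0)=0$, $0\le f'\le1$, and $f''\ge0$. The Laplacian of $e^{X_k}$ in $y_k$ is $d\,e^{X_k}$, which means that
\[
f'/x+(f')^2=1+(f'/x-f'')/d .
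\]
Let $f_\infty(x)=\min_{u>0}\frac12(x^2/u+u-1-\log u)$. The minimizer solves $u^2-u=x^2$, so $f_\infty(0)=0$ and $f_\infty'/x+(f_\infty')^2=1$. Subtracting the two equations gives $|f'-f_\infty'|\le(f'+xf'')/d$. After integration,
\[
|X_k-d\,f_\infty(x)|\le xf'(x)\le x .
\]
As a function of $x^2$, $f_\infty$ has second derivative in $[-1/2,0]$, and $X_k'/d$ is its tangent line at $b^2-b$. Hence
\[
-x\le X_k'-X_k\le x+\frac d4\big(x^2-(b^2-b)\big)^2 .
\]

The right-hand side has $\bP'$-mean at most $C$, so \eqref{jensen} gives $X_0\ge X_0'-C$. For the reverse inequality, write $y_k=\sum_\ell(\sqrt{a_\ell}\,W_\ell+m_{\ell-1}a_\ell M_\ell)$. By \eqref{score} we have $\bE x\le\sqrt{q_k}+q_k\le C$, and \eqref{jensen} gives $X_0'\ge X_0-C$.
\end{proof}

For Lemma \ref{convex_lemma} we quote the following result. We state it for step paths, in terms of the recursion that computes the corresponding cascade average.

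\begin{theirthm}[{\cite[Thm.~1.1]{BCHIM}}]\label{their_convexity}
Let $\pi$ be a compactly supported probability measure on $\R^D$, and let $0=Q_0\preceq Q_1\preceq\dots\preceq Q_k$ be symmetric matrices. Let $Y$ be a sum of $k$ independent centered Gaussian vectors with covariances $Q_\ell-Q_{\ell-1}$. For bounded measurable $f$, let $\mathsf X(Q,f)$ be the output of the recursion \eqref{recursion}, in which step $\ell$ integrates the $\ell$th summand of $Y$, started from
\[
\log\int\exp\Big(Y\cdot\theta-\frac12\theta\cdot Q_k\theta+f(\theta)\Big)\pi(\mathrm d\theta).
\]
Then $Q\mapsto\inf_f\big[\mathsf X(Q,f)-\int f\dd\pi\big]$ is concave.
\end{theirthm}

In the notation of \cite{BCHIM}, this infimum is $-\varphi^\pi$ evaluated at the path equal to $0$ on $[0,m)$ and to $Q_\ell/2$ on $[m_{\ell-1},m_\ell)$. There $\pi$ is supported in the unit ball, which can be arranged by scaling.

\begin{proof}[Proof of Lemma \ref{convex_lemma}]
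Let $\pi$ be the law of $\theta=(\Theta(\sigma),\sigma)$ under $\mathrm d\sigma$. Let $Q_\ell$ act as multiplication by $t$ on the first block and by $q_\ell^s$ on the block of $\sigma^s$. Then $Q$ is linear in $(t,q)$, and $U=-2\mathsf X(Q,0)/N$. By symmetry, $\sigma$ is uniform under $\bP$. Jensen's inequality and \eqref{jensen} thus give $\mathsf X(Q,f)\ge\mathsf X(Q,0)+\int f\dd\pi$. So the infimum in Theorem \ref{their_convexity} is attained at $f=0$, and $U$ is convex.
\end{proof}

\begin{proof}[Proof of Lemma \ref{sign_lemma}]
At $t=0$ the coordinates of $R_\ell$ are independent. Since $c_\alpha\ge0$, it suffices to prove $\bE R_\ell^j\ge r_\ell^j$ for one sphere, in dimension $d$, and all $j\ge1$.

Condition on $\FF_\ell$, and choose a unit vector $u$ with $y_\ell=|y_\ell|u$. Let $T$ be the reflection across $u^\perp$, and let $O=\{x:x\cdot u>0\}$. Say that a law $\mu$ \emph{leans} if $\mu(A)\ge\mu(TA)$ for all Borel $A\subset O$. The point mass at $y_\ell$ leans.

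Each $X_i$ is a radial function of $y_i$. So each step of the Markov chain $y_\ell,\dots,y_k,\sigma$ is either the identity or has a kernel $c(|y|)e^{\theta x\cdot y}\mu_0(\mathrm dx)$, with $\theta>0$ and $\mu_0$ orthogonally invariant. Apply such a kernel to a leaning law $\mu$. For $x\in O$, the new density at $x$ minus the new density at $Tx$ is
\[
\int_Oc(|y|)\big(e^{\theta x\cdot y}-e^{\theta Tx\cdot y}\big)(\mu-\mu\circ T)(\mathrm dy)\ge0 .
\]
Hence the conditional law of $\sigma$ leans.

Let $\tau=\sigma\cdot u/\sqrt d$. Then the odd conditional moments of $\tau$ are moments of a single nonnegative measure on $(0,1]$ with mass at most $1$. By Jensen's inequality, $\bE_\ell\tau^j\ge(\bE_\ell\tau)^j\ge0$ for odd $j$, and the same is clear for even $j$. Since $M_\ell$ is parallel to $u$,
\[
\bE_\ell R_\ell^j=\big|\bE_\ell(\sigma/\sqrt d)^{\otimes j}\big|^2\ge(\bE_\ell\tau^j)^2\ge\big(|M_\ell|^2/d\big)^j .
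\]
Take expectations and apply Jensen's inequality once more.
\end{proof}

\section{External fields and the central limit theorem}\label{fields}

We now write $F_N(h)$ to display the field, and we multiply vectors in $\R^\Sp$ coordinatewise. The function $F_N(\cdot)$ is convex, and
\begin{equation}\label{lipschitz}
|F_N(h)-F_N(h')|\le\sum_s\lambda^s|h_s-h_s'| .
\end{equation}
Let $z$ be a standard Gaussian vector in $\R^N$, independent of $H_N$, and let $\chi_s=|z^s|/\sqrt{N^s}$. Then
\begin{equation}\label{chi}
\E\chi_s^2=1,\qquad2(1-\E\chi_s)=\E(\chi_s-1)^2\le\E(\chi_s^2-1)^2=2/N^s .
\end{equation}
The process $H_N(\sigma)+\sum_sh_sz^s\cdot\sigma^s$ has covariance function $\xi_h$. By rotation invariance, its free energy has the same law as $F_N(h\chi)$. The model with covariance function $\xi_h$ and no field satisfies \eqref{H1}, and it has the same $B$, $P$, and $v$ as the original model. Corollary \ref{expansion_cor} therefore applies to $F_N(h\chi)$.

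\begin{proof}[Proof of Theorem \ref{rate_thm}\textup{(a)} for general $h$]
Let $f(h)=\E F_N(h)$. We know that
\[
-Cn^{-4/7}\le\E f(h\chi)-P\le C/n .
\]
By \eqref{lipschitz}, \eqref{chi}, and Jensen's inequality,
\[
f(h)\le f(h\,\E\chi)+C/n\le\E f(h\chi)+C/n\le P+C/n .
\]
This is the upper bound.

For the lower bound, let $h'=h(2\chi-\one)$. Convexity gives $f(h)\ge2\E f(h\chi)-\E f(h')$, so it is enough to show that $\E f(h')\le P+C/n$. Put $h_s''=h_s\min(2\chi_s-1,3)$. Since $(2\chi_s-4)_+\le(\chi_s-1)^2$, \eqref{lipschitz} and \eqref{chi} give $\E f(h')\le\E f(h'')+C/n$.

The field $h''$ satisfies \eqref{H1} with $9L$ in place of $L$. Apply the upper bound just proved, with $\nu_*$ as a trial measure in the C--S functional for $h''$:
\[
f(h'')\le P+\frac12\sum_s\lambda^s\big((h_s'')^2-h_s^2\big)\Delta^s(0)+C/n .
\]
Finally, $\E(h_s'')^2\le h_s^2\,\E(2\chi_s-1)^2\le h_s^2(1+4/N^s)$ and $0\le\Delta^s(0)\le1$. Taking expectations completes the proof.
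\end{proof}

\begin{proof}[Proof of Theorem \ref{clt_thm}]
Under \eqref{H2}, the functional $B$ converges uniformly on the measures supported in $[0,\bar q]^\Sp$. So $P(m)\to P_\infty(m)$ for each $m$, by Lemma \ref{min_lemma}. The constant in Proposition \ref{expansion_prop} does not depend on $N$, and hence $v\to v_\infty$.

Let $Y_N=\sqrt N(F_N(h\chi)-P)$. For fixed $x>0$, Corollary \ref{expansion_cor} with $m=x/\sqrt N$ gives
\[
\log\E e^{xY_N}=\frac{x^2v}2+O(N^{-1/14}).
\]
The sequence $Y_N$ is tight, by \eqref{poincare} and Theorem \ref{rate_thm}(a). The variables $e^{xY_N}$ are bounded in $L^2$, so every limit point of $Y_N$ has Laplace transform $e^{x^2v_\infty/2}$ on $(0,\infty)$. By analytic continuation, $Y_N\to\mathcal N(0,v_\infty)$ in distribution.

It remains to remove the fluctuations of $\chi$. For each $h'\in\R^\Sp$, Theorem \ref{rate_thm}(a) and \eqref{poincare} show that $F_N(h')$ converges in probability to the limiting C--S value with field $h'$. That limit is a convex function of $h'$. It is bounded above by
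\[
P_\infty+\frac12\sum_s\lambda_\infty^s\big((h_s')^2-h_s^2\big)\Delta_\infty^s(0),
\]
with equality at $h'=h$. So it is differentiable at $h$, with partial derivatives $\lambda_\infty^sh_s\Delta_\infty^s(0)$.

By convexity, $\nabla F_N$ converges in probability to this gradient, uniformly on any shrinking neighborhoods of $h$. Since $\sqrt N(\chi-\one)$ is tight, the mean value theorem gives
\[
Y_N=\sqrt N\,(F_N(h)-P)+\sum_s\lambda_\infty^sh_s^2\Delta_\infty^s(0)\sqrt N(\chi_s-1)+o_{\mathbb P}(1).
\]
The sum is independent of $F_N(h)$. The variables $\sqrt N(\chi_s-1)$ converge to independent centered Gaussians with variances $1/(2\lambda_\infty^s)$. Hence the sum converges to a centered Gaussian with variance $v_\infty-\varsigma_\infty^2$.

Dividing characteristic functions, we find that $\E\exp(\mathrm iu\sqrt N(F_N-P))\to e^{-\varsigma_\infty^2u^2/2}$ for every $u\in\R$. The limit has modulus at most $1$, so $\varsigma_\infty^2\ge0$. L\'evy's continuity theorem finishes the proof.
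\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} P.~M. Aronow and P.~Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model. arXiv:2609.09103.

\bibitem{BCLW} J.~Baik, E.~Collins-Woodfin, P.~Le Doussal, and H.~Wu. Spherical spin glass model with external field. \emph{J. Stat. Phys.} 183 (2021).

\bibitem{BL16} J.~Baik and J.~O. Lee. Fluctuations of the free energy of the spherical Sherrington--Kirkpatrick model. \emph{J. Stat. Phys.} 165 (2016).

\bibitem{BL20} J.~Baik and J.~O. Lee. Free energy of bipartite spherical Sherrington--Kirkpatrick model. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56 (2020).

\bibitem{BaM} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174 (2019).

\bibitem{BS} E.~Bates and Y.~Sohn. Crisanti--Sommers formula and simultaneous symmetry breaking in multi-species spherical spin glasses. \emph{Comm. Math. Phys.} 394 (2022). arXiv:2109.14791.

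\bibitem{BCHIM} J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa, and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, version of December 2026.

\bibitem{BoM} J.~Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.

\bibitem{BrL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976).

\bibitem{CCM} F.~Camilli, P.~Contucci, and E.~Mingione. Interpolation is all you need: mean-field spin-glasses beyond convexity. arXiv:2612.24240.

\bibitem{CIM} H.-B. Chen, V.~Issa, and J.-C. Mourrat. The convex structure of the Crisanti--Sommers formula for multi-species spin glasses. arXiv:2612.07384.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710.

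\bibitem{Chen13} W.-K. Chen. The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. \emph{Electron. J. Probab.} 18 (2013).

\bibitem{Chen23} W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

\bibitem{CDP} W.-K. Chen, P.~Dey, and D.~Panchenko. Fluctuations of the free energy in the mixed $p$-spin models with external field. \emph{Probab. Theory Related Fields} 168 (2017).

\bibitem{ChenSen} W.-K. Chen and A.~Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.} 350 (2017).

\bibitem{CS} A.~Crisanti and H.-J. Sommers. The spherical $p$-spin interaction spin glass model: the statics. \emph{Z. Phys. B} 87 (1992).

\bibitem{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176 (2020).

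\bibitem{Guerra} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233 (2003).

\bibitem{Mourrat} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.} 2 (2021).

\bibitem{Tal06} M.~Talagrand. Free energy of the spherical mean field model. \emph{Probab. Theory Related Fields} 134 (2006).

\bibitem{Tal07} M.~Talagrand. Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis. \emph{J. Stat. Phys.} 126 (2007).

\end{thebibliography}

\end{document}
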